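\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\zzspace}{\mathcal{Z}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\util}{\mathrm{Acc}}
\newcommand{\priv}{\mathrm{Adv}}
\newcommand{\jsd}{D_{\mathrm{JS}}}
\newcommand{\djs}{d_{\mathrm{JS}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\predA}{\widehat{A}}
\newcommand{\predY}{\widehat{Y}}

\title{A Direct Proof of the Trade-off between\\ Accuracy and Attribute Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a label is distributed differently in two groups, features that conceal the group cannot predict the label perfectly. Zhao, Chi, Tian and Gordon quantified this conflict in terms of the Jensen--Shannon divergence. Their proof relies on the Jensen--Shannon metric, data processing, and Lin's comparison with total variation. The shortest alternative we know still relies on Lin's comparison. We prove their main theorem by one chain of three elementary inequalities that uses none of these results. The idea is to apply $\ln x\le x-1$ to the definition of the divergence, and to read the outcome as the success of an attack that can also be run on the predicted label. The same bound on the logarithm gives a short proof of their guarantee against attribute inference, and a change of one function in the chain gives the trade-off with the optimal constant.
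\end{abstract}

\section{Introduction}
A person who hands data to a learning service may want it to predict one thing, such as income, without learning another, such as age. A common remedy is to release a learned representation in place of the raw record. This has a cost when the two quantities are related, because a good prediction of the first is then evidence about the second. The main theorem of \citet[Theorem~3.2]{zhao2020} measures the cost. For a binary label $Y$, a binary attribute $A$, a feature map $f$ and a classifier $h$, it states that
\begin{equation}
\util_0(h\circ f)+\util_1(h\circ f)\le 2-\tfrac13\jsd(\dist_0^Y,\dist_1^Y)+\priv(\HH_A\circ f).
\label{equ:source}
\end{equation}
Here $\util_a$ and $\dist_a^Y$ are the accuracy and the label distribution given $A=a$, $\jsd$ is the Jensen--Shannon (JS) divergence, and $\priv$ is the advantage of the best attack on $A$ from the features.

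The original proof applies the triangle inequality for $\sqrt{\jsd}$~\citep{endres2003} and then bounds each of the three resulting distances. A shorter proof combines the total variation bound of \citet{zhao2019inherent} with the inequality of \citet{lin1991}. Both arguments first move from the divergence to a metric, and both import a theorem to justify the move. We therefore ask:
\begin{quote}
\itshape
Can the trade-off be read directly from the definition of the JS divergence, with no metric on distributions in between?
\end{quote}

\paragraph{Our Contributions}
We show that it can. The complete proof of~\eqref{equ:source} is the chain \eqref{equ:one}--\eqref{equ:three} in Sec.~\ref{sec:trade-off}. It has no lemmas or case distinctions, its only analytic input is $\ln x\le x-1$, and it gives $\ln 2$ in place of $1/3$. We also give short proofs of the other two theorems of~\citep{zhao2020}, each with a better constant. The contribution is the simplicity of the argument: the improved trade-off constants can also be deduced from~\citep{zhao2019inherent,lin1991}. Sec.~\ref{sec:related} compares the proofs and credits the ideas that we borrow.

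\section{Preliminaries}

\paragraph{Problem Setup}
We work in the model of~\citep{zhao2020}. A triple $(X,Y,A)$ consists of an input $X\in\mathcal X$, a label $Y\in\{0,1\}$ and a sensitive attribute $A\in\{0,1\}$, where $0<\Pr(A=1)<1$. The data owner releases $Z=f(X)\in\zzspace$. The vendor predicts $\predY=h(Z)$ with a classifier $h:\zzspace\to\{0,1\}$, and an adversary tries to recover $A$ from $Z$. All maps are measurable.

\paragraph{Notation}
We write $\Exp_a$ for expectation given $A=a$, and $p_a(y):=\Pr(Y=y\mid A=a)$ for the mass function of $\dist_a^Y$. The symbols $\ln$ and $\lg$ denote logarithms to base $e$ and base $2$. Entropies and divergences are in bits, and terms of zero mass are omitted from sums.

\begin{definition}[Conditional Error and Accuracy]
For $a\in\{0,1\}$, put $\err_a(h\circ f):=\Pr(\predY\ne Y\mid A=a)$ and $\util_a(h\circ f):=1-\err_a(h\circ f)$.
\end{definition}

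\begin{definition}[Inference Advantage]
Let $\HH_A$ consist of all classifiers $h_A:\zzspace\to\{0,1\}$. Then
\[
\priv(\HH_A\circ f):=\sup_{h_A\in\HH_A}\big|\Exp_1[h_A(Z)]-\Exp_0[h_A(Z)]\big|.
\]
\end{definition}

\begin{definition}[JS Divergence]
The JS divergence between the two label distributions is
\[
\jsd(\dist_0^Y,\dist_1^Y):=\frac12\sum_{a,y}p_a(y)\lg\frac{2p_a(y)}{p_0(y)+p_1(y)},
\]
and $\djs$ denotes its square root.
\end{definition}

Inside proofs we drop the arguments and write $\err_a$, $\priv$ and $\jsd$.

\section{Main Results}
Theorems~\ref{thm:lower}--\ref{thm:joint} imply the theorems with the same numbers in~\citep{zhao2020}. The main one, Theorem~\ref{thm:upper}, is proved in full in the text and does not depend on the other two, whose proofs are in the appendix.

\subsection{A Guarantee against Attribute Inference}
We begin with the protection that a representation offers. If $Z$ leaves much uncertainty about $A$, then every guess based on $Z$ is often wrong.

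\begin{theorem}
\label{thm:lower}
Let $f$ be any feature map with $H^*:=H(A\mid Z)>0$. Every guess $\predA$ that is conditionally independent of $A$ given $Z$ satisfies
\[
\Pr(\predA\ne A)\ge\frac{H^*}{2\lg(3/H^*)}.
\]
\end{theorem}

\paragraph{Remark}
The statement in~\citep{zhao2020} has $6$ in place of $3$. It is derived there from Fano's argument, data processing, and Calabro's estimate of the inverse binary entropy~\citep{calabro2009}. Our proof applies $\ln x\le x-1$ once. The resulting inequality is linear in the error probability, so no entropy function has to be inverted.

\subsection{The Trade-off between Accuracy and Obfuscation}
\label{sec:trade-off}
Imagine an attacker who sees the true label $y$ and guesses $A=1$ with probability
\[
r(y):=\frac{p_1(y)}{p_0(y)+p_1(y)}\in[0,1],
\]
where $r(y):=1/2$ if the denominator vanishes. We show that this attack does well when the divergence is large, and that it loses at most the vendor's errors when it is given $\predY$ instead of $Y$.

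In terms of $r$, the definition of the divergence reads
\begin{equation}
(\ln2)\,\jsd=\tfrac12\,\Exp_1\big[\ln(2r(Y))\big]+\tfrac12\,\Exp_0\big[\ln(2-2r(Y))\big].
\label{equ:def}
\end{equation}
Hence
\begin{align}
(\ln2)\,\jsd
&\le \Exp_1[r(Y)]-\Exp_0[r(Y)] \label{equ:one}\\
&\le \Exp_1[r(\predY)]-\Exp_0[r(\predY)]+\err_0+\err_1 \label{equ:two}\\
&\le \priv+\err_0+\err_1. \label{equ:three}
\end{align}
Line~\eqref{equ:one} is $\ln x\le x-1$ applied to both terms of~\eqref{equ:def}; the constants $-\frac12$ and $+\frac12$ cancel. Line~\eqref{equ:two} holds because $|r(Y)-r(\predY)|\le\ind(Y\ne\predY)$. Line~\eqref{equ:three} holds because the difference of expectations in~\eqref{equ:two} equals $(r(1)-r(0))(\Exp_1[h(Z)]-\Exp_0[h(Z)])$, where $|r(1)-r(0)|\le1$ and $h\in\HH_A$. Substituting $\err_a=1-\util_a$ finishes the proof of the main theorem:

\begin{theorem}
\label{thm:upper}
For every feature map $f$ and every classifier $h$,
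\[
\util_0(h\circ f)+\util_1(h\circ f)\le 2-(\ln2)\,\jsd(\dist_0^Y,\dist_1^Y)+\priv(\HH_A\circ f).
\]
In particular~\eqref{equ:source} holds, since $\ln2>1/3$.
\end{theorem}

Lines~\eqref{equ:two} and~\eqref{equ:three} use nothing about $r$ except that it takes values in $[0,1]$. We may therefore replace it by another such function. A truncated logarithm of $r$ removes the factor $\ln2$ and yields the lower bound on the joint error.

\begin{theorem}
\label{thm:joint}
For every feature map $f$ and every classifier $h$,
\begin{equation}
\err_0(h\circ f)+\err_1(h\circ f)\ge\jsd(\dist_0^Y,\dist_1^Y)-\priv(\HH_A\circ f).
\label{equ:sharp}
\end{equation}
When the right-hand side is nonnegative, it is at least $\big(\djs(\dist_0^Y,\dist_1^Y)-\sqrt{\priv(\HH_A\circ f)}\big)^2$.
\end{theorem}

\paragraph{Remark}
The last expression is twice the bound of \citep[Theorem~3.3]{zhao2020}. The coefficient of $\jsd$ in~\eqref{equ:sharp} cannot be raised at any level $\alpha\in[0,1]$ of the advantage. Indeed, let $B$ be a Bernoulli$(\alpha)$ variable independent of $A$, and take $X=(A,B)$, $Y=A$ and $\predY=Z=AB$. Then $\jsd=1$, $\priv=\alpha$, $\err_0=0$ and $\err_1=1-\alpha$. Theorems~\ref{thm:upper} and~\ref{thm:joint} also hold for randomized classifiers and for any finite label set; see Appendix~\ref{sec:ext}.

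\section{Related Work}
\label{sec:related}

\paragraph{Attribute Obfuscation}
The model and the original forms of all three theorems are due to \citet{zhao2020}, as is the plan of comparing true and predicted labels within each group. \citet{liao2021} and \citet{zhang2025} give related trade-offs for Lipschitz classifiers, stated in terms of the gap between base rates. Both papers also state the inference guarantee with the constant $6$.

\paragraph{Algorithmic Fairness}
The closest earlier argument is that of \citet[Theorem~3.2 of the conference version]{zhao2019inherent}. Write $\dtv$ for total variation distance and $\dist_a^f$ for the law of $Z$ given $A=a$. They use the triangle inequality and data processing to show that
\[
\err_0+\err_1\ge\dtv(\dist_0^Y,\dist_1^Y)-\dtv(\dist_0^f,\dist_1^f).
\]
Identifying the last distance with $\priv$ and invoking Lin's inequality $\jsd\le\dtv$ gives~\eqref{equ:sharp}, and hence~\eqref{equ:source}. This is the simplest earlier route that we know. Our lines~\eqref{equ:two} and~\eqref{equ:three} make their comparison for one explicit function rather than for distances between distributions. The observation that the vendor's classifier is itself an admissible adversary appears in \citet{madras2018}.

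The main saving lies in line~\eqref{equ:one}. Lin's inequality needs a proof of its own: one writes $\jsd$ in terms of the binary entropy $H_2$, shows $H_2(t)\ge2\min\{t,1-t\}$, and identifies $\sum_y\min\{p_0(y),p_1(y)\}$ with $1-\dtv$. None of this is needed for the main theorem, because linearizing~\eqref{equ:def} already produces a difference of expectations of a $[0,1]$-valued function. Table~\ref{tab:compare} lists what each proof uses.

\begin{table}[htb]
\centering
\small
\caption{Ingredients of three proofs of~\eqref{equ:source}.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & Original~\citep{zhao2020} & Via total variation~\citep{zhao2019inherent,lin1991} & Sec.~\ref{sec:trade-off}\\
\midrule
Bound on $\jsd$ & Lin's inequality & Lin's inequality & $\ln x\le x-1$\\
Metric on distributions & $\djs$~\citep{endres2003} & $\dtv$ & none\\
Data processing & for $\jsd$ & for $\dtv$ & none\\
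Link to the advantage & $\priv=\dtv$ & $\priv=\dtv$ & $h\in\HH_A$\\
Removal of square roots & Cauchy--Schwarz & none & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Information Inequalities}
The function $r$ is the optimal discriminator of \citet{goodfellow2014}, who also express the JS divergence as in~\eqref{equ:def}. Bounding a divergence by $\ln x\le x-1$ is a classical device. The right-hand side of~\eqref{equ:one} equals half of the triangular discrimination $\sum_y(p_1(y)-p_0(y))^2/(p_0(y)+p_1(y))$, so~\eqref{equ:one} is an easy weakening of an inequality of \citet{topsoe2000}, in which the factor $\ln2$ on the left is absent. Our proof of Theorem~\ref{thm:lower} adapts the textbook derivation of Fano's inequality from $\ln x\le x-1$~\citep{gallager1968}, with the weight of an error chosen from the entropy instead of from the error probability.

\section{Conclusion}
The trade-off between accuracy and attribute obfuscation can be proved by following a single attack. The tangent bound on the logarithm shows that the attack succeeds on true labels, and accuracy carries this success over to predicted labels, which are a function of the released features. No further property of the JS divergence is required.

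\appendix
\section*{Appendix}
We prove the two companion theorems and then treat more general classifiers.

\section{Remaining Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\pi(a\mid z):=\Pr(A=a\mid Z=z)$, so that $H^*=-\Exp[\lg\pi(A\mid Z)]\le 1$. Put
\[
t:=\frac{H^*}{3},\qquad W:=\frac{t^{\ind(\predA\ne A)}}{\pi(A\mid Z)}.
\]
Given $(Z,\predA)$, the attribute still has law $\pi(\cdot\mid Z)$, by conditional independence. Thus
\[
\Exp[W\mid Z,\predA]=\sum_{a:\,\pi(a\mid Z)>0}t^{\ind(\predA\ne a)}\le1+t.
\]
Now $\ln W\le W-1$ and $3\ln2>2$ give
\[
H^*-\Pr(\predA\ne A)\lg\frac{3}{H^*}=\Exp[\lg W]\le\frac{t}{\ln2}\le\frac{H^*}{2},
\]
which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $s:=\frac12\lg\max\{4r,1\}$, a function of the label with values in $[0,1]$. Since $4r\le\max\{4r,1\}$ and $(1-r)\max\{4r,1\}\le1$, we have
\[
\lg(2r)\le2s-1,\qquad \lg(2-2r)\le1-2s.
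\]
Dividing~\eqref{equ:def} by $\ln2$ and inserting these bounds gives $\jsd\le\Exp_1[s(Y)]-\Exp_0[s(Y)]$. Lines~\eqref{equ:two} and~\eqref{equ:three}, with $s$ in place of $r$, bound this by $\priv+\err_0+\err_1$. This proves~\eqref{equ:sharp}. The last assertion is the inequality $u^2-v^2\ge(u-v)^2$ for $u\ge v\ge0$, with $u=\djs$ and $v=\sqrt{\priv}$.
\end{proof}

\section{Randomized Classifiers and Several Labels}
\label{sec:ext}
Let $Y$ range over any finite set, and suppose that, given $(X,Y,A)$, the prediction $\predY$ is drawn from a distribution $h(\cdot\mid Z)$ on that set. For binary labels, $\err_a$ then equals $\Exp_a|Y-h(1\mid Z)|$, the absolute loss used in~\citep{zhao2020}.

Only line~\eqref{equ:three} needs a new justification. Put $\varphi(z):=\sum_y h(y\mid z)\,r(y)\in[0,1]$. Every threshold rule $\ind(\varphi>u)$ belongs to $\HH_A$, so
\[
\Exp_1[r(\predY)]-\Exp_0[r(\predY)]
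=\int_0^1\Big(\Exp_1[\ind(\varphi(Z)>u)]-\Exp_0[\ind(\varphi(Z)>u)]\Big)\,du\le\priv.
\]
The same holds with $s$ in place of $r$. Theorems~\ref{thm:upper} and~\ref{thm:joint} therefore remain true as stated.

\end{document}
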